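# Sharp Poisson Approximation for Pooled Recurrent Event Data with Bounded Product Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Wang & Huang (2005) showed that kernel estimators of the rate function of recurrent events have the same asymptotic variance whether or not the events form a Poisson process. This paper determines how far that invariance extends. Their least squares estimator is computed from the pooled event times. We compare the entire distribution of these times, grouped into $d$ equal cells of a window of length $h\ge 1/n$, with its Poisson counterpart. The $n$ subjects are independent and identically distributed, censoring is independent, and a fixed fraction of the subjects is followed through the window. If the rate is bounded away from zero and the product densities are bounded up to an order $k\ge3$, the largest possible total variation distance is of exact order

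$$\min\{1,\;h+n(h/m)^k\},\qquad m=\max\Big\{1,\frac{\log n}{\log\{1+d/(nh)\}}\Big\}.$$

In the setting of Chiang *et al.*, where $k=3$ and $h\asymp n^{-1/5}$, it tends to zero if and only if $d=o(n^{2/3}\log n)$. For ungrouped times in such a window, it tends to zero if and only if $k\ge6$. On the whole follow-up period, assume also that empty histories have positive probability and that one-event histories have a density bounded away from zero. The grouped data are then contiguous to Poisson data for every such process if and only if $d=O(n^{1-1/k}\log n)$.

**Keywords:** contiguity; independent censoring; kernel estimator; Poisson process; product density; rate function; recurrent events; total variation

## 1. Introduction

Successive events on one subject are usually dependent, but much of the theory for smoothing event times was developed for Poisson processes. In this paper, we study when that theory can be applied to recurrent event data without change, and construct processes for which it cannot.

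Bartoszyński *et al.* (1981) studied smoothing under the Poisson assumption. For the cumulative rate, dropping the assumption changes the variance, and robust variance estimates are needed (Lawless & Nadeau, 1995). Chiang, Wang & Huang (2005) found that the rate function behaves differently. With product densities bounded up to the third order, their kernel estimators keep the Poisson asymptotic variance. They explained this by saying that a local smoother carries negligible information about the event history. The explanation suggests a much stronger statement, namely that *every* statistic computed from the pooled events near a time point has approximately its Poisson distribution. This would cover data-driven bandwidths, counts of modes and event-level resampling all at once.

The statement concerns the total variation distance between a superposition of point processes and a Poisson process. For $n$ subjects and a window of length $h$, the general bounds of Barbour & Brown (1992) and Chen & Xia (2011) give $O(nh^2)$, which diverges at the usual bandwidth $n^{-1/5}$. Bounds that do not deteriorate in this way are known for the total count and for weaker Wasserstein distances (Schuhmacher, 2005; Chen & Xia, 2011; Cong *et al.*, 2019). In total variation, Roos (2017), improving Barbour (1988), gives such bounds when each subject has at most one event. Bai & Hsing (2005) and Jiao *et al.* (2025) determined when dependence can be detected from unlinked records, with two records per subject. To our knowledge, no earlier result gives the order of the distance when the number of events is unrestricted and only finitely many product densities are controlled.

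Let $N$ be a simple point process on $[0,1]$, with $N(B)$ events in the set $B$. Its product density $\rho_j$ is defined by

$$E\sum g(u_1,\ldots,u_j)=\int g\,\rho_j ,\qquad g\ge0,$$

where the sum runs over ordered $j$-tuples of distinct events. The rate function is $\lambda=\rho_1$. Subject $i$ is observed up to a censoring time $Y_i$, and the model is as follows.

**(A1)** The processes $N_1,\ldots,N_n$ are independent copies of $N$, and are independent of $Y_1,\ldots,Y_n$.

We condition on the censoring times throughout, and obtain three results. First, we find the worst-case distance from the Poisson model, up to constant factors, as a function of the sample size, the window and the precision of the recorded times. For exact times and $k$ bounded product densities, the bound $nh^2$ is replaced by $h+nh^k$, and neither term can be reduced. Secondly, under the conditions of Chiang *et al.* the stronger statement is false for exact times, but becomes true after a grouping too fine to affect the kernel estimator to first order. Thirdly, under one further condition, we find the finest grouping under which Poisson rates of convergence carry over to the whole follow-up period.

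Section 2 describes the pooled data and their relation to the least squares estimator. Section 3 contains the upper and lower bounds, section 4 gives examples, and section 5 discusses the scope of the results. Proofs are in the appendix.

## 2. Estimation from pooled data

Write $\delta_\cdot(u)=\sum_i I(Y_i\ge u)$ for the number at risk, and

$$\Xi(B)=\sum_{i=1}^nN_i(B\cap[0,Y_i])$$

for the pooled process. Away from the boundary, the least squares estimator of Chiang *et al.* is

$$\tilde\lambda_{h_t}(t)=\int\frac1{h_t}K\Big(\frac{t-u}{h_t}\Big)\frac{\Xi(du)}{\delta_\cdot(u)}.\tag{1}$$

Here we take $K$ to have bounded variation, integral one and support in $[-1,1]$.

Fix a window $J=(t_0,t_0+h]\subset[0,1]$, and divide it into cells $J_1,\ldots,J_d$ of length $\varepsilon=h/d$. Let $P_d$ be the distribution of $(\Xi(J_1),\ldots,\Xi(J_d))$. Let $Q_d$ be its distribution when $N$ is replaced by a Poisson process with the same rate. Under $Q_d$ the counts are independent Poisson variables with means

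$$\mu_b=\int_{J_b}\delta_\cdot(u)\lambda(u)\,du .$$

For $d=\infty$, $P_d$ and $Q_d$ denote the corresponding distributions of the exact pooled times in $J$. We study

$$\mathrm{TV}(P_d,Q_d)=\sup_B|P_d(B)-Q_d(B)|.\tag{2}$$

The grouped version of (1) moves each event to the midpoint of its cell. Suppose that $\lambda$ is bounded and $\delta_\cdot\ge\kappa n$ on $J$ for some $\kappa>0$. The integrand in (1) then has total variation $O\{1/(nh_t)\}$, and each cell has mean count $O(n\varepsilon)$. Grouping therefore changes the estimate by $O_p(\varepsilon/h_t)$. When $h_t\asymp n^{-1/5}$ and $\varepsilon\le n^{-2/3}$, this is $o_p(n^{-2/5})$, which is negligible beside the standard error.

Consider the family of estimates (1), grouped or not, over all $t$ and $h_t$ with $[t-h_t,t+h_t]\subset J$. It is a function of the pooled data, and it determines those data on letting $h_t\to0$. Thus (2) is exactly the distance between the distributions of this family with and without the Poisson assumption. It also bounds the change in the level, power or coverage of any procedure computed from the pooled data, including randomized procedures.

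## 3. Approximation properties

Write $x^{[j]}=x(x-1)\cdots(x-j+1)$, and let $|B|$ be the length of $B$. We use the following conditions.

**(A2)** For an integer $k\ge3$ and a constant $c>1$, the densities $\rho_1,\ldots,\rho_k$ exist and are at most $c$, and $\lambda\ge1/c$.

**(A3)** $n\ge3$, $nh\ge1$, and the number $n_0$ of subjects with $Y_i\ge t_0+h$ is at least $\kappa n$, where $0<\kappa\le1$.

**(A4)** For some $0<\eta\le1$, $P\{N(J)=0\}\ge\eta$, and $P\{N(J)=N(B)=1\}\ge\eta|B|$ for all Borel sets $B\subset J$.

Let $\mathcal P_k(c)$ be the class defined by (A2). The case $k=3$ consists of the bounds that Chiang *et al.* use in their proofs. They also assume a positive probability of complete follow-up, under which the bound on $n_0$ holds, for some $\kappa$, except with exponentially small probability. No smoothness of $\lambda$ is needed here.

Condition (A4) follows from (A2) in short windows. Indeed, $P\{N(J)=0\}\ge1-ch$ and

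$$P\{N(J)=N(B)=1\}\ge E[N(B)\{2-N(J)\}]\ge(1/c-ch)|B|,\tag{3}$$

so (A4) holds with $\eta=1/(2c)$ whenever $h\le1/(2c^2)$.

For finite $d$, put

$$\nu=nh/d,\qquad \ell=\log(1+1/\nu),\qquad m=\max\{1,(\log n)/\ell\},$$

and put $m=1$ for $d=\infty$. Since $1/(1+\nu)\le\ell\le1/\nu$ and $d\le n/\nu$,

$$\nu\log n\le m\le(1+\nu)\log n,\qquad m\ell=\max(\ell,\log n)\ge\tfrac12\log d.\tag{4}$$

### 3.1. A window of the follow-up period

The upper bound rests on an inequality for sums of count vectors. Regard $x\in\mathbb Z_+^d$ as a set of $|x|=\sum_bx_b$ distinct events, of which $x_b$ lie in cell $b$. Let $M_j(x,x')$ be the number of sets of $j$ disjoint pairs, where each pair consists of an event of $x$ and an event of $x'$ in the same cell. For a random vector $X$ with independent copy $X'$, put $\omega_j(X)=EM_j(X,X')$. Let $e_b$ be the $b$th unit vector, $\mathrm{Po}(\mu)$ the product Poisson distribution with mean vector $\mu$, and KL the Kullback–Leibler divergence.

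**Lemma 1.** *Let $X_1,\ldots,X_n$ be independent bounded random vectors in $\mathbb Z_+^d$, the first $n_0$ of them identically distributed. Suppose that, for some $\theta>0$ and $v<\infty$,*

$$n_0P(X_1=e_b)\ge\theta\ \text{ for all }b,\qquad P(X_i\ne0)\le vP(X_i=0)\ \text{ for all }i.$$

*Obtain $W$ from $\sum_iX_i$ by replacing the first $n_0$ terms with a Poisson$(n_0)$ number of independent copies of $X_1$. Then*

$$\mathrm{KL}\{\mathcal L(W),\mathrm{Po}(EW)\}\le\sum_{i=1}^n\Big\{(n+v)\sum_{j\ge2}\frac{j\,\omega_j(X_i)}{\theta^{j}}+\frac{v\,\omega_1(X_i)}{\theta}\Big\}.\tag{5}$$

*Proof.* See appendix.

The proof combines the logarithmic Sobolev inequality of Bobkov & Ledoux (1998) with a representation of the score as a conditional expectation. Kontoyiannis *et al.* (2005) introduced this combination for scalar sums. The additional step here is to use all the one-event subjects together as a Poisson background for each other subject. This allows the joint distribution of one subject's events to be singular.

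The next lemma applies (5) after removing subjects with too many events.

**Lemma 2.** *Suppose that (A1)–(A4) hold and $d<\infty$, and let $p_0=P\{N(J)>0\}$. There are distributions $\bar P,P^*,Q^*$ on $\mathbb Z_+^d$ and a number $\pi\ge0$ such that*

$$\mathrm{TV}(P_d,\bar P)\le\pi,\quad(1-p_0)\bar P\le P^*,\quad\mathrm{KL}(P^*,Q^*)\le Ch^2,\quad\mathrm{TV}(Q^*,Q_d)\le C\sqrt{\pi h},\tag{6}$$

*and*

$$\pi\le\frac{Cn}{m^k}E\Big[N(J)^{[k]}\,I\Big\{N(J)>\frac{\kappa\eta m}{2k}\Big\}\Big]+\frac{Ch^2}{\log n}.\tag{7}$$

*The constant $C$ depends only on $k,c,\kappa$ and $\eta$.*

*Proof.* See appendix.

For the lower bound, a few subjects are given events in a pattern of cells. Up to order $k$ the pattern has the inclusion probabilities of a simple random sample, but it comes from a list short enough to be searched. Put $\alpha=2^{-k}\min(1,c-1)$.

**Lemma 3.** *Let $k\ge3$ and $c>1$. Let $(d_l,s_l,p_l)$ be a finite or infinite sequence, with integers $k\le s_l\le d_l$ and numbers $p_l>0$, such that*

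$$\sum_lp_l(s_l/h)^k\le\alpha.\tag{8}$$

*There is a process $N\in\mathcal P_k(c)$, depending only on $J$ and this sequence, that has $\lambda\equiv1$, satisfies (A4), and has the following property. If (A1) and (A3) hold, $d=d_l$ and $s_l\ge64km$, then*

$$\mathrm{TV}(P_d,Q_d)\ge1-e^{-n_0p_l}-\frac{n_0p_l}{4\log n}-\frac1n.\tag{9}$$

*Proof.* See appendix.

These bounds match. Define the worst-case distance

$$\Delta=\sup_{N\in\mathcal P_k(c)}\mathrm{TV}(P_d,Q_d).$$

**Theorem 1.** *Let $k\ge3$ and $c>1$, and suppose that (A1) and (A3) hold. There is a constant $C$, depending only on $k,c$ and $\kappa$, such that for every $d\in\{1,2,\ldots,\infty\}$,*

$$C^{-1}\min\{1,\;h+n(h/m)^k\}\le\Delta\le C\min\{1,\;h+n(h/m)^k\}.\tag{10}$$

*The lower bound remains true if the supremum is restricted to processes with $\lambda\equiv1$.*

*Proof.* See appendix.

The term $h$ is already visible in the total count. The second term is the chance that the sample contains one conspicuous subject. Up to constants, $m$ is the number of events a subject needs in order to stand out from the pool, and $(h/m)^k$ is the largest probability that (A2) allows for so many events. When $d\le nh$, (4) turns (10) into

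$$\Delta\asymp\min\Big\{1,\;h+\Big(\frac{d}{n^{1-1/k}\log n}\Big)^k\Big\}.\tag{11}$$

In this range the critical number of cells does not depend on the length of the window.

**Corollary 1.** *Under the conditions of theorem 1, let $h\asymp n^{-1/5}$.*

*(i) If $k=3$ and $d<\infty$, then $\Delta\asymp\min\{1,\;n^{-1/5}+d^3/(n^2\log^3n)\}$. In particular, $\Delta\to0$ if and only if $d=o(n^{2/3}\log n)$.*

*(ii) If $d=\infty$, then $\Delta\asymp n^{-1/5}$ for $k\ge6$, while $\Delta$ is bounded away from zero for $k=3,4,5$.*

*Proof.* For $d\le nh$, part (i) is (11). For $d>nh$, (4) gives $m\le2\log n$, and both sides are of order one. Part (ii) is (10) with $m=1$. ∎

For example, take $k=3$ and $d\asymp n^{3/5}$. Grouping moves the estimator (1) by $O_p(n^{-3/5})$. Any interval for $\lambda(t)$ computed from the grouped data in $J$ has a coverage probability within $O(n^{-1/5})$ of its Poisson value, however its bandwidth and critical value are chosen from those data.

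### 3.2. The whole follow-up period

When $J=(0,1]$, the distance need not tend to zero, because dependence can change the variance of the total count. A weaker comparison is still available. Recall that $P_{d_n}$ is contiguous to $Q_{d_n}$ if $Q_{d_n}(B_n)\to0$ implies $P_{d_n}(B_n)\to0$.

**Theorem 2.** *Let $k\ge3$, $c>1$ and $J=(0,1]$. Suppose that (A1) and (A3) hold with $\kappa$ fixed, and let $d_n$ be positive integers.*

*(i) If $d_n=O(n^{1-1/k}\log n)$, then $P_{d_n}$ is contiguous to $Q_{d_n}$ for every fixed $N\in\mathcal P_k(c)$ satisfying (A4).*

*(ii) Otherwise, there is a fixed $N\in\mathcal P_k(c)$ satisfying (A4), with $\lambda\equiv1$, for which*

$$\limsup_{n\to\infty}\mathrm{TV}(P_{d_n},Q_{d_n})=1 .$$

*Proof.* See appendix.

In case (i), every rate of convergence in probability proved for the grouped data under the Poisson model also holds under $N$, with the same centring. This applies, for instance, to the supremum error of a rate estimator with a data-driven bandwidth.

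The same fact limits what the pooled data can reveal. In case (i), no test based on them consistently separates $N$ from the Poisson process with the same rate. An estimator of $\operatorname{var}N(J)$ that is consistent under that Poisson process converges to $EN(J)$ under $N$ as well. Thus the robust variance of the cumulative rate cannot in general be recovered from these data.

## 4. Examples

The processes that attain (10) may change with $n$. For exact times, a single process attains the order of the term $nh^k$ in every window.

Let $U_1,\ldots,U_k$ be independent and uniform on $[0,1)$, and let $U_{k+1}$ be the fractional part of

$$U_1+\cdots+U_{k-1}-(k-2)U_k.\tag{12}$$

All the coefficients are non-zero integers, so any $k$ of the $k+1$ variables are independent and uniform. Give a subject these events with probability $p=\alpha/(k+1)!$, and add an independent Poisson process of rate $1-(k+1)p$. Then $\lambda\equiv1$, and $\rho_j\le1+(2^j-1)\alpha\le c$ for $j\le k$.

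The coefficients in (12) sum to one, and their absolute values sum to $2k-3$. If $U_1,\ldots,U_k$ are within $h/(4k)$ of the centre of $J$, all $k+1$ events therefore lie in $J$. Under $Q_\infty$, almost surely no $k+1$ distinct events satisfy this linear relation. Hence

$$\mathrm{TV}(P_\infty,Q_\infty)\ge1-\exp\{-\kappa p\,n\,(h/2k)^k\}.$$

For $k=3$, the pattern in $J$ is a set of four events whose first and last gaps are equal. The process has a constant rate and meets the moment conditions of Chiang *et al.* Nevertheless, when $h\asymp n^{-1/5}$, the distribution of the family (1) is asymptotically singular to its Poisson counterpart.

The additive and multiplicative frailty models simulated by Chiang *et al.* behave differently. Their conditional intensities are bounded above and away from zero, so they satisfy (A4), and (A2) for every $k$ with a suitable $c$. By corollary 1, their exact pooled times in a window of length $n^{-1/5}$ are within $O(n^{-1/5})$ of a Poisson process. This holds although the number of subjects with two or more events in the window is of order $n^{3/5}$.

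## 5. Discussion

The equality of variances found by Chiang *et al.* extends to the whole distribution of the least squares estimates, within limits set by the precision of the data and the number of bounded product densities. Theorem 1 gives these limits up to constants.

Pooling is essential. If subject labels are retained, a process with exactly one uniform event is distinguished from a Poisson process as soon as $nh^2\to\infty$, by looking for a subject with two events in $J$. The moment estimator and the subject-level bootstrap of Chiang *et al.* use the labels, and our bounds do not apply to them.

Contiguity transfers statements in probability but not, in general, limit distributions. Theorem 2 therefore does not by itself give the coverage of a band over the whole period. We have not determined the best constants in (10), or the corresponding order for $k=2$.

## Appendix

### Proof of lemma 1

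In this proof, write $\mu=EW=\sum_iEX_i$ and $\theta_b=n_0P(X_1=e_b)$, so that $\mu_b\ge\theta_b\ge\theta$. Let $Z$ be the sum of those copies of $X_1$ that are unit vectors. By Poisson splitting, the $Z_b$ are independent Poisson$(\theta_b)$ variables. They are independent of the other copies and of the $X_i$ with $i>n_0$. As $P(W-Z=0)>0$, the density $f$ of $W$ with respect to $\mathrm{Po}(\mu)$ is strictly positive.

The inequality of Bobkov & Ledoux (1998), in its product form (see also Wu, 2000), states that a positive density $f$ satisfies

$$\int f\log f\,d\mathrm{Po}(\mu)\le\sum_b\mu_b\int\frac{\{f(w+e_b)-f(w)\}^2}{f(w)}\,d\mathrm{Po}(\mu)(w).$$

With $r_b(w)=f(w+e_b)/f(w)$, this reads

$$\mathrm{KL}\{\mathcal L(W),\mathrm{Po}(\mu)\}\le\sum_b\mu_bE\{r_b(W)-1\}^2.\tag{13}$$

The form of the Poisson probabilities gives, for bounded $g$,

$$\mu_bE\{r_b(W)g(W)\}=E\{W_b\,g(W-e_b)\}.\tag{14}$$

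For $x\in\mathbb Z_+^d$, let $L_x(z)=\prod_bz_b^{[x_b]}\theta_b^{-x_b}$. Then

$$Eg(Z+x)=E\{L_x(Z)g(Z)\}.\tag{15}$$

In particular, $EL_x(Z)=1$. Identity (15) also holds for non-negative $g$, and Vandermonde's identity gives

$$E\{L_x(Z)L_{x'}(Z)\}=EL_{x'}(Z+x)=\prod_b\sum_{j\ge0}\binom{x_b}j\binom{x'_b}j\frac{j!}{\theta_b^{j}}\le\sum_{j\ge0}\frac{M_j(x,x')}{\theta^{j}}.\tag{16}$$

Define $U_{ib}(z)=E\{X_{ib}L_{X_i-e_b}(z)\}$, where terms with $X_{ib}=0$ are zero. Put $I_i=1$ for $i\le n_0$, and $I_i=I(X_i=0)/P(X_i=0)$ for $i>n_0$.

Split $W_b$ on the right of (14) into its summands. By the Mecke formula for a Poisson process and (15), the copies of $X_1$ contribute

$$n_0E\{X'_{1b}\,g(W+X_1'-e_b)\}=n_0E\{U_{1b}(Z)g(W)\},$$

where $X_1'$ is a further independent copy. The term with index $i>n_0$ contributes

$$E\{X_{ib}\,g(W-e_b)\}=E\{U_{ib}(Z)g(W-X_i)\}=E\{I_iU_{ib}(Z)g(W)\}.$$

The last equality holds because $I_i$ has mean one, is independent of $(Z,W-X_i)$, and vanishes unless $X_i=0$. Therefore

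$$\mu_br_b(W)=E(R_b\mid W),\qquad R_b=\sum_{i=1}^nI_iU_{ib}(Z),\qquad ER_b=\mu_b .$$

By Jensen's inequality, the right side of (13) is at most $\theta^{-1}\sum_b\operatorname{var}R_b$.

The $I_i$ are independent of each other and of $Z$, and $\operatorname{var}I_i\le v$. Conditioning on $Z$ gives

$$\begin{aligned}\operatorname{var}R_b&\le\operatorname{var}\sum_iU_{ib}(Z)+v\sum_iEU_{ib}(Z)^2\\&\le\sum_i\big\{(n+v)\operatorname{var}U_{ib}(Z)+v(EX_{ib})^2\big\}.\end{aligned}\tag{17}$$

Here $\sum_b(EX_{ib})^2=\omega_1(X_i)$. Counting sets of $j+1$ pairs with one pair marked shows that

$$\sum_bx_bx'_bM_j(x-e_b,x'-e_b)=(j+1)M_{j+1}(x,x').$$

Together with (16), this yields

$$\sum_b\operatorname{var}U_{ib}(Z)\le\sum_{j\ge1}(j+1)\theta^{-j}\omega_{j+1}(X_i).$$

Summing (17) over $b$ and dividing by $\theta$ proves (5). ∎

### Proof of lemma 2

Number the subjects so that the first $n_0$ are followed throughout $J$. Let $X_{ib}=N_i(J_b\cap[0,Y_i])$, write $\|x\|^2=\sum_bx_b^2$, and set

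$$\beta=\kappa\eta,\qquad\theta=\beta\nu,\qquad\tau=\beta(\log n)/\ell .$$

Define

$$D_i=\{|X_i|>k,\ \|X_i\|^2>\tau\},\qquad\bar X_i=X_iI(D_i^c),\qquad\pi=\sum_iP(D_i).$$

Let $\bar P$ be the distribution of $\sum_i\bar X_i$. Let $P^*$ be the distribution of the vector $W$ of lemma 1 formed from the $\bar X_i$, and let $Q^*=\mathrm{Po}(EW)$. The first inequality in (6) is immediate.

*The second inequality.* Among the first $n_0$ vectors, the number that are non-zero is binomial$(n_0,\bar p)$, with $\bar p\le p_0$. In $W$ the corresponding number is Poisson$(n_0\bar p)$. Given that number, the two sums have the same distribution. Every binomial$(n_0,\bar p)$ probability is at most $(1-\bar p)^{-1}$ times the corresponding Poisson$(n_0\bar p)$ probability (Dümbgen & Wellner, 2020). Hence $(1-p_0)\bar P\le P^*$.

*The third inequality.* By (A2)–(A4), lemma 1 applies with the above $\theta$ and with $v=ch/\eta$.

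For $j\le k$, the expected number of ordered $j$-tuples of distinct events of one subject in prescribed cells $b_1,\ldots,b_j$ is at most $c\varepsilon^j$. The sum of the squares of these expectations is $j!\,\omega_j(X_i)$. Therefore

$$\theta^{-j}\omega_j(\bar X_i)\le\frac{c^2(d\varepsilon^2)^j}{j!\,\theta^j}=\frac{c^2}{j!}\Big(\frac h{\beta n}\Big)^j,\qquad j\le k.\tag{18}$$

Now let $j>k$, and let $x,x'$ be possible values of $\bar X_i$. Then $M_j(x,x')=0$ unless $|x|>k$ and $|x'|>k$. In that case the number of available pairs is

$$q=\sum_bx_bx_b'\le\|x\|\,\|x'\|\le\tau .$$

Counting sets of $j$ pairs with $k$ of them marked gives

$$jM_j\le\binom jkM_j\le M_k\binom q{j-k}.$$

Since $\beta\le1$, Bernoulli's inequality gives $1+1/\theta\le(1+1/\nu)^{1/\beta}$. Consequently,

$$\sum_{j>k}j\theta^{-j}M_j\le\theta^{-k}M_k(1+1/\theta)^\tau\le n\,\theta^{-k}M_k.\tag{19}$$

Substituting (18) and (19) into (5), and using $k\ge3$,

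$$\mathrm{KL}(P^*,Q^*)\le Cn^2\{(h/n)^2+n(h/n)^k\}+Ch^2\le C'h^2 .$$

*The fourth inequality.* Put $a_i=E\{X_iI(D_i)\}$. On $D_i$ we have $|X_i|\le2(|X_i|-1)$. For a unit vector $w\in\mathbb R^d$, two applications of the Cauchy–Schwarz inequality give

$$\langle a_i,w\rangle^2\le P(D_i)\sum_bw_b^2E\{X_{ib}|X_i|I(D_i)\}\le2c\varepsilon h\,P(D_i).$$

Thus $\|\sum_ia_i\|^2\le n\sum_i\|a_i\|^2\le2c\nu h\pi$. The means of $Q_d$ and $Q^*$ differ by $\sum_ia_i$, and $\mu_b\ge\theta$. Using $\log x\le x-1$,

$$\mathrm{KL}(Q^*,Q_d)\le\sum_b\frac{(\mu_b-EW_b)^2}{\mu_b}\le\frac{2ch\pi}\beta .$$

Pinsker's inequality completes the proof of (6).

*The bound on $\pi$.* Every integer $x\ge0$ satisfies $x^2\le kx+x^{[k]}$. This is clear for $x\le k$, and for $x>k$ it follows from $x^{[k]}\ge x(x-1)(x-2)\ge x^2$. Hence $D_i$ implies

$$N_i(J)>s:=\max\{k,\tau/(2k)\}\qquad\text{or}\qquad\sum_bX_{ib}^{[k]}>\tau/2 .$$

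We have $s\ge\beta m/(2k)$, and $x^{[k]}\ge(x/k)^k$ for $x\ge k$. The first event therefore has probability at most

$$(k/s)^kE[N(J)^{[k]}I\{N(J)>s\}],$$

which gives the first term of (7). The second event has probability at most $2cd\varepsilon^k/\tau$. As $\tau\ge\beta n\varepsilon\log n$, its contribution to $\pi$ is at most $2ch\varepsilon^{k-2}/(\beta\log n)\le Ch^2/\log n$. This proves (7). ∎

### Proof of lemma 3

*The patterns.* Fix $k\le s\le d$. To each $s$-subset $A$ of $\{1,\ldots,d\}$, attach the vector of indicators $I(B\subset A)$, indexed by the $k$-subsets $B$. By Carathéodory's theorem, the average of these vectors is a convex combination of at most $\binom dk+1\le d^k$ of them. Wynn (1977) used this device for sampling designs.

We obtain a random $s$-subset $A$, with at most $d^k$ possible values, such that

$$P(B\subset A)=s^{[j]}/d^{[j]}\le(s/d)^j$$

for every $j$-subset $B$ with $j=k$. Summing over supersets gives the same formula for $j<k$.

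Place one event uniformly and independently in each cell $J_b$ with $b\in A$, and call the result a $(d,s)$-pattern. Its rate is $s/h$ on $J$, and its product density of order $j\le k$ is at most $(s/h)^j$.

*The process.* A subject receives at most one pattern, which is a $(d_l,s_l)$-pattern with probability $p_l$. Put $\gamma=\sum_lp_ls_l/h$. Add an independent Poisson process, of rate $1-\gamma$ on $J$ and rate one elsewhere. By (8), both $\gamma$ and $\sum_lp_l$ are at most $\alpha\le1/8$.

The resulting process has $\lambda\equiv1$. Its pattern component has product densities at most $\alpha$ up to order $k$. Summing over the ways of assigning $j$ events to the two components gives

$$\rho_j\le1+(2^j-1)\alpha\le\min(c,2),\qquad j\le k.$$

The subjects without a pattern ensure that (A4) holds with $\eta=(7/8)^2e^{-1}$.

*The test.* Fix $l$ and drop it from the notation. Write $J_A=\bigcup_{b\in A}J_b$ and $\mu(A)=\sum_{b\in A}\mu_b\le s\nu$. Let $\mathcal R$ be the event that

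$$\Xi(J_A)\ge\mu(A)+s/2$$

for at least one possible value of $A$. This is a scan test of the kind studied by Addario-Berry *et al.* (2010).

A Poisson variable with mean $a$ is at least $a+x$ with probability at most $\exp\{-(x/2)\log(1+x/a)\}$, by the Chernoff bound. Also, $\log\{1+1/(2\nu)\}\ge\ell/2$. By (4) and $s\ge64km$,

$$Q_d(\mathcal R)\le d^ke^{-s\ell/8}\le e^{2km\ell-8km\ell}\le1/n.\tag{20}$$

Under $P_d$, the probability that none of the $n_0$ fully observed subjects has a pattern of this type is at most $e^{-n_0p}$. Condition on the event that a specified one of them has such a pattern, with cell set $A$. That subject contributes at least $s$ to $\Xi(J_A)$.

The contribution $T$ of the other subjects is unaffected by the conditioning. Since $|J_A|\le1$ and $\rho_2\le2$,

$$ET\ge\mu(A)-1,\qquad\operatorname{var}T\le n(|J_A|+2|J_A|^2)\le3s\nu .$$

If $\mathcal R$ fails, then $T<\mu(A)-s/2\le ET-s/4$. By Chebyshev's inequality and (4), this has conditional probability at most $48\nu/s\le1/(4\log n)$. A union bound over the $n_0$ subjects gives

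$$P_d(\mathcal R^c)\le e^{-n_0p}+\frac{n_0p}{4\log n}.\tag{21}$$

Inequality (9) follows from (20) and (21). ∎

### Proof of theorem 1

*Upper bound.* The claim is trivial if $h>1/(2c^2)$. Otherwise, (3) gives (A4) with $\eta=1/(2c)$. For finite $d$, (6) implies $\mathrm{TV}(\bar P,P^*)\le p_0\le ch$. Pinsker's inequality and the triangle inequality then give

$$\mathrm{TV}(P_d,Q_d)\le\pi+Ch+C\sqrt{\pi h}\le C'(h+\pi).$$

Since $EN(J)^{[k]}\le ch^k$, (7) gives $\pi\le C\{n(h/m)^k+h^2\}$, as required.

For $d=\infty$, let $d\to\infty$ through powers of two. The cell counts generate an increasing sequence of $\sigma$-fields whose union generates that of the exact times. Hence $\mathrm{TV}(P_d,Q_d)\to\mathrm{TV}(P_\infty,Q_\infty)$. As $m=1$ for all large $d$, the bound passes to the limit.

*Lower bound.* First let $N$ consist of one uniform event on $[0,1]$. It belongs to $\mathcal P_k(c)$ and has $\lambda\equiv1$. The count $\Xi(J)$ is a sum of independent Bernoulli variables with means $q_i\le h$, at least $\kappa n$ of which equal $h$. By theorem 2 of Barbour & Hall (1984), the distance between such a sum and the Poisson distribution with the same mean is at least

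$$\frac1{32}\min\Big(1,\frac1{\sum_iq_i}\Big)\sum_iq_i^2 .$$

Since $nh\ge1$, it follows for every $d$ that

$$\Delta\ge\kappa h/32.\tag{22}$$

Now let $d<\infty$ and $s=\lceil64km\rceil\le65km$. If $s>d$, then (4) gives $nh=d\nu\le65km^2$. Thus $n(h/m)^k\le65kh^2$, and (22) suffices.

If $s\le d$, apply lemma 3 with the single triple $(d,s,p)$, where $p=\min\{\alpha(h/s)^k,1/n\}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, (9) yields

$$\Delta\ge\frac{n_0p}4-\frac1n\ge\frac\kappa4\min\Big\{1,\frac{\alpha}{(65k)^k}\,n(h/m)^k\Big\}-h .$$

Combining this with (22) proves the lower bound in (10).

For $d=\infty$, use any finite $d$ with $m=1$, since grouping cannot increase the distance. ∎

### Proof of theorem 2

(i) Apply lemma 2 with $h=1$. By (4), $m\ge n(\log n)/d_n$, so $m\to\infty$ and $n/m^k$ is bounded. As $EN(J)^{[k]}<\infty$, dominated convergence in (7) gives $\pi\to0$.

Suppose that $Q_{d_n}(B_n)\to0$. By (6), $Q^*(B_n)\to0$. The data-processing inequality for the partition $\{B_n,B_n^c\}$ gives

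$$P^*(B_n)\log\frac1{Q^*(B_n)}\le\mathrm{KL}(P^*,Q^*)+\log2\le C+\log2 .$$

Hence $P^*(B_n)\to0$. Finally, (6) and (A4) give $P_{d_n}(B_n)\le\pi+P^*(B_n)/\eta\to0$.

(ii) Pass to a subsequence along which $d_n/(n^{1-1/k}\log n)\to\infty$. By (4),

$$m\le(1+n/d_n)\log n=o(n^{1/k}).$$

Thus $s(n)=\lceil64km\rceil$ satisfies $s(n)^k/n\to0$, and $s(n)\le d_n$ eventually. Choose sample sizes $n(1)<n(2)<\cdots$ from this subsequence such that $s_l=s\{n(l)\}$ satisfies

$$s_l\le d_{n(l)},\qquad\frac{l\,s_l^k}{n(l)}\le\frac{\alpha}{2^{l}},\qquad\log n(l)\ge l^2 .$$

The triples $(d_{n(l)},\,s_l,\,l/n(l))$ satisfy (8). For the single process supplied by lemma 3, the distance at sample size $n(l)$ is at least

$$1-e^{-\kappa l}-\frac1{4l}-\frac1{n(l)},$$

which tends to one. ∎

## References

Addario-Berry L, Broutin N, Devroye L, Lugosi G. On combinatorial testing problems. *Ann. Statist.* 2010; 38:3063–3092.

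Bai Z, Hsing T. The broken sample problem. *Probab. Theory Related Fields.* 2005; 131:528–552.

Barbour AD. Stein's method and Poisson process convergence. *J. Appl. Probab.* 1988; 25A:175–184.

Barbour AD, Brown TC. Stein's method and point process approximation. *Stochastic Process. Appl.* 1992; 43:9–31.

Barbour AD, Hall P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 1984; 95:473–480.

Bartoszyński R, Brown BW, McBride CM, Thompson JR. Some nonparametric techniques for estimating the intensity function of a cancer related nonstationary Poisson process. *Ann. Statist.* 1981; 9:1050–1060.

Bobkov SG, Ledoux M. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. *J. Funct. Anal.* 1998; 156:347–365.

Chen LHY, Xia A. Poisson process approximation for dependent superposition of point processes. *Bernoulli.* 2011; 17:530–544.

Chiang C-T, Wang M-C, Huang C-Y. Kernel estimation of rate function for recurrent event data. *Scand. J. Statist.* 2005; 32:77–91.

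Cong T, Xia A, Zhang F. A large sample property in approximating the superposition of i.i.d. point processes. 2019. arXiv:1906.10008.

Dümbgen L, Wellner JA. The density ratio of Poisson binomial versus Poisson distributions. *Statist. Probab. Lett.* 2020; 165:108862.

Jiao S, Wu Y, Xu J. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. 2025. arXiv:2503.14619.

Kontoyiannis I, Harremoës P, Johnson O. Entropy and the law of small numbers. *IEEE Trans. Inform. Theory.* 2005; 51:466–472.

Lawless JF, Nadeau C. Some simple robust methods for the analysis of recurrent events. *Technometrics.* 1995; 37:158–168.

Roos B. Refined total variation bounds in the multivariate and compound Poisson approximation. *ALEA Lat. Am. J. Probab. Math. Stat.* 2017; 14:337–360.

Schuhmacher D. Distance estimates for dependent superpositions of point processes. *Stochastic Process. Appl.* 2005; 115:1819–1837.

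Wu L. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields.* 2000; 118:427–438.

Wynn HP. Convex sets of finite population plans. *Ann. Statist.* 1977; 5:414–418.
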